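# ALMOST EVERY REAL ARRAY HAS A BEST COMPLEX RANK-$R$ APPROXIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Real arrays may fail to have a best real rank-$R$ approximation on a set of positive volume, which causes diverging components in the Candecomp/Parafac (CP) model. We ask whether allowing complex components removes this obstruction when the data remain real. The known existence theorem for generic complex arrays does not answer the question, since real arrays form a null set and their complex approximations need not be real. We prove that, for every size, order, and $R$, almost every real array has a best complex rank-$R$ approximation in the Frobenius norm. The result extends to least squares with real weights and to entrywise $\ell^\sigma$ norms with rational $\sigma>1$. It follows from a theorem on nearest points of complex varieties to data on a coisotropic submanifold. That theorem also shows that the complex arrays without a best Frobenius approximation have real codimension at least two. We give conditions under which CP components cannot diverge and work out the consequences for $p\times q\times 2$ arrays.

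**Key words.** low-rank tensor approximations, border rank, Candecomp, Parafac, diverging components, Hermitian distance, coisotropic submanifolds

**AMS subject classifications.** 14P10, 15A69, 41A50, 62H25

## 1. Introduction.

We study the approximation of a real multiway array by a sum of $R$ complex rank-1 arrays. This section states the problem, explains how it arises from the analysis of $p\times q\times2$ arrays, and describes why the available existence results leave it open.

**1.1. Low-rank approximation over two fields.** Fix a size $d_1\times\cdots\times d_k$ and put $N=d_1\cdots d_k$. For $\mathcal F=\mathbb R$ or $\mathbb C$, let $\mathcal S_R(\mathcal F)$ consist of the arrays

$$\underline{\mathbf Y}=\sum_{r=1}^R\omega_r\,(\mathbf a_r^{(1)}\circ\cdots\circ\mathbf a_r^{(k)}),\tag{1.1}$$

with weights $\omega_r\in\mathcal F$ and unit vectors $\mathbf a_r^{(j)}\in\mathcal F^{d_j}$. With $\|\cdot\|$ the Frobenius norm, a *best complex rank-$R$ approximation* of $\underline{\mathbf X}$ is an optimal solution of

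$$\text{Minimize }\|\underline{\mathbf X}-\underline{\mathbf Y}\|\quad\text{subject to }\underline{\mathbf Y}\in\mathcal S_R(\mathbb C).\tag{1.2}$$

The feasible set need not be closed. Writing $\mathcal V_R$ for its closure, we obtain a problem that always has a solution:

$$\text{Minimize }\|\underline{\mathbf X}-\underline{\mathbf Y}\|\quad\text{subject to }\underline{\mathbf Y}\in\mathcal V_R.\tag{1.3}$$

Problem (1.2) is solvable exactly when some optimal solution of (1.3) lies in $\mathcal S_R(\mathbb C)$.

For approximation from $\mathcal S_R(\mathbb R)$, De Silva and Lim [3] showed that nonexistence can have positive volume. When the infimum is not attained, the weights in (1.1) are unbounded along every minimizing sequence. This is the explanation of diverging CP components proposed by Kruskal, Harshman, and Lundy [10]; see also Krijnen, Dijkstra, and Stegeman [8].

**1.2. Real arrays in the complex CP model.** Stegeman [14] divided the real approximation problem for generic $p\times q\times2$ arrays into nine cases and conjectured nonexistence on a set of positive volume in five of them; see also [15]. He traced this to the two typical ranks of real $R\times R\times2$ arrays. In his discussion, he concluded that these instances of divergence disappear in the complex CP model, where there is only one typical rank.

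The arrays in those nine cases are real. For them, the conclusion requires a further fact: the solutions of (1.3) must not be forced into $\mathcal V_R\setminus\mathcal S_R(\mathbb C)$ as $\underline{\mathbf X}$ ranges over an open set of *real* arrays. The small dimension of this subset is not enough, because in the real problem it is precisely a subset of small dimension that attracts the solutions. This leads to our question. Does a generic real array have a best complex rank-$R$ approximation?

**1.3. Nearest points on complex varieties.** The closest earlier result is due to Qi, Michałek, and Lim [13]. They prove that a general point of $\mathbb C^N$ has its nearest point on an irreducible complex variety outside any prescribed proper subvariety. Hence (1.2) is solvable for almost every complex array. Generic uniqueness of nearest points on semialgebraic sets is due to Friedland and Stawiska [6], and the complex problem with $R=2$ is discussed by Stegeman and Friedland [16]. Critical points have been studied both for the bilinear extension of the squared distance, as in [4], and for the Hermitian distance, as in [7].

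The exceptional set in [13] is only shown to have real dimension less than $2N$. It could therefore contain an open part of $\mathbb R^N$. The Zariski density of $\mathbb R^N$ in $\mathbb C^N$ does not help, since the nearest point is not a holomorphic function of the data. Indeed, Example 4.1 gives a Zariski dense real subspace on which every nonzero data point is exceptional. The proof in [13] moves the data in the complex normal space at a fixed nearest point, and such a move generally leaves $\mathbb R^N$.

We answer the question affirmatively for all sizes and all $R$. The property of $\mathbb R^N$ that we use is that multiplication by $i$ maps its normal vectors to tangent vectors. We combine this with an identity for the Hessian of the distance to a complex manifold, which goes back to Andreotti and Frankel [1], and with Puiseux expansions depending on parameters [12].

Section 2 contains the existence results. Section 3 treats diverging components and $p\times q\times2$ arrays. Two examples in section 4 show the limits of the geometric theorem, and section 5 discusses what remains open.

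## 2. Complex low-rank approximation of generic real arrays.

Our main result is the following.

THEOREM 2.1. *For every size $d_1\times\cdots\times d_k$ and every $R$, the real arrays without a best complex rank-$R$ approximation lie in the zero set of a nonzero real polynomial. In particular, they have zero volume in $\mathbb R^{d_1\times\cdots\times d_k}$.*

We derive it from a statement about arbitrary varieties. Regard $\mathbb C^N$ as a real Euclidean space with $\langle\mathbf u,\mathbf v\rangle=\operatorname{Re}(\mathbf u^*\mathbf v)$. A *data manifold* is a semialgebraic, real analytic submanifold $\mathcal M\subseteq\mathbb C^N$ of constant dimension. It is *coisotropic* if

$$i\,(T_{\mathbf x}\mathcal M)^\perp\subseteq T_{\mathbf x}\mathcal M\qquad\text{for all }\mathbf x\in\mathcal M.\tag{2.1}$$

Both $\mathbb C^N$ and $\mathbb R^N$ are coisotropic. "Almost every" refers to the volume on $\mathcal M$.

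Let $\mathcal V\subseteq\mathbb C^N$ be a nonempty complex algebraic set. We call a nonempty compact set $\Gamma\subseteq\mathcal V$ a *minimal set* for $\mathbf x$ if $\|\mathbf x-\mathbf y\|$ is constant on $\Gamma$ and strictly larger on the rest of some neighborhood of $\Gamma$ in $\mathcal V$. A strict local minimizer forms a minimal set. So does each connected component of the set of nearest points, because that set is compact and semialgebraic and thus has finitely many components.

THEOREM 2.2. *Let $\mathcal Z\subset\mathcal V$ be a complex algebraic subset containing no irreducible component of $\mathcal V$, and let $\mathcal M$ be a coisotropic data manifold. For almost every $\mathbf x\in\mathcal M$, no minimal set for $\mathbf x$ is contained in $\mathcal Z$. In particular, some nearest point lies outside $\mathcal Z$, and so does every strict local minimizer.*

We use standard facts on semialgebraic sets [2] and complex varieties [11]. The next lemma is a form of Puiseux's theorem with parameters; see Pawłucki [12]. We include the short proof for the semialgebraic case.

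LEMMA 2.3. *Let $U\subseteq\mathbb R^m$ be nonempty, open, and semialgebraic, and let $\mathbf g:U\times(0,\epsilon)\to\mathbb R^n$ be bounded and semialgebraic. There are an open ball $U'\subseteq U$, an $\epsilon'>0$, and an integer $\nu\ge1$ such that $(\mathbf w,s)\mapsto\mathbf g(\mathbf w,s^\nu)$ extends from $U'\times(0,\epsilon')$ to a real analytic map on $U'\times(-\epsilon',\epsilon')$.*

*Proof.* Each coordinate $g_j$ satisfies $P_j(\mathbf w,r,g_j(\mathbf w,r))=0$ for a squarefree polynomial $P_j$ of positive degree in its last variable. The discontinuities of $\mathbf g$ lie in the zero set of a nonzero polynomial. Multiply this polynomial by the leading coefficients and discriminants of the $P_j$, and write the product as $r^e\Delta(\mathbf w,r)$ with $\Delta(\cdot,0)\not\equiv0$. Choose a small complex polydisc, centered at a point of $U\times\{0\}$, on which $\Delta$ has no zeros.

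The complement of $\{r=0\}$ in this polydisc has fundamental group $\mathbb Z$, and the roots of each $P_j$ form a finite unramified covering of it. After a substitution $r=s^\nu$, all roots become single-valued holomorphic functions. They grow at most like a power of $1/|s|$, so their Laurent series in $s$ have finite principal parts. For real $\mathbf w$ and $s>0$, continuity forces $g_j$ to coincide with one root. Since $g_j$ is bounded, the coefficients of the principal part of that root vanish for real $\mathbf w$, and hence identically. ∎

*Proof of Theorem* 2.2. Choose a polynomial $f$ that vanishes on $\mathcal Z$ and on the singular locus of $\mathcal V$, but not identically on any irreducible component. Then $\{\mathbf y\in\mathcal V:f(\mathbf y)\ne0\}$ is dense in $\mathcal V$, and $\mathcal V$ is a complex manifold near each of its points. We will minimize the distance on the level sets $|f|=r$ and show that, if the theorem fails, the minimizers violate the second-order optimality condition for small $r$.

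*Step* 1: *Localization.* Let $K$ be a finite union of closed balls with rational centers and radii, with $\mathcal V\cap K\neq\emptyset$. Let $\mathcal E_K$ be the set of $\mathbf x\in\mathcal M$ for which all minimizers of $\|\mathbf x-\mathbf y\|$ over $\mathcal V\cap K$ lie in the interior of $K$ and satisfy $f=0$.

If $\mathbf x$ has a minimal set in $\mathcal Z$, then covering that set by small balls gives a $K$ with $\mathbf x\in\mathcal E_K$. There are countably many $K$, and each $\mathcal E_K$ is semialgebraic. It therefore suffices to show that $\mathcal E_K$ has empty interior in $\mathcal M$. Suppose instead that it contains the image of an analytic semialgebraic chart $\mathbf x=\mathbf x(\mathbf w)$, $\mathbf w\in U$. We may take this image to be bounded.

*Step* 2: *An analytic family of constrained minimizers.* The interior of $K$ contains a point of $\mathcal V$ with $f=0$, which is a limit of points of $\mathcal V$ with $f\ne0$. Hence the semialgebraic set $|f|(\mathcal V\cap K)$ contains an interval $(0,\epsilon)$. For $r$ in this interval, consider

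$$\text{Minimize }\tfrac12\|\mathbf x(\mathbf w)-\mathbf y\|^2\quad\text{subject to }\mathbf y\in\mathcal V\cap K,\quad|f(\mathbf y)|=r.\tag{2.2}$$

Let $\mu$ be the optimal value, let $\mathbf y$ be the lexicographically smallest optimal solution in real coordinates, and let $\theta=f(\mathbf y)/r$. These are bounded semialgebraic functions of $(\mathbf w,r)$. By Lemma 2.3, after shrinking $U$ and putting $r=s^\nu$, they are analytic functions of $(\mathbf w,s)$ up to and including $s=0$. We have

$$f(\mathbf y(\mathbf w,s))=s^\nu\,\theta(\mathbf w,s),\qquad|\theta|=1.\tag{2.3}$$

We claim that $\mathbf y(\mathbf w,0)$ minimizes the distance over all of $\mathcal V\cap K$. Take any such minimizer and approach it by points $\mathbf z_j\in\mathcal V\cap K$ with $f(\mathbf z_j)\ne0$. Then $s_j=|f(\mathbf z_j)|^{1/\nu}\to0$ and $\mu(\mathbf w,s_j)\le\frac12\|\mathbf x-\mathbf z_j\|^2$. Passing to the limit proves the claim.

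By the definition of $\mathcal E_K$, it follows that $\mathbf y(\mathbf w,0)$ is interior to $K$ and that $\mu(\mathbf w,s)>\mu(\mathbf w,0)$ for $s>0$. Thus

$$\mu(\mathbf w,s)=\mu(\mathbf w,0)+s^\kappa c(\mathbf w,s),\tag{2.4}$$

where $\kappa\ge1$, the function $c$ is analytic, and $c(\cdot,0)\not\equiv0$. Fix $\mathbf w_0$ with $c_0=c(\mathbf w_0,0)\ne0$. Necessarily $c_0>0$. From now on derivatives are evaluated at $(\mathbf w_0,s)$, and estimates refer to $s\downarrow0$.

*Step* 3: *The multiplier.* Put $D=(s/\nu)\,\partial/\partial s$. For $\boldsymbol\xi\in T_{\mathbf x}\mathcal M$, let $\partial_{\boldsymbol\xi}$ denote the corresponding directional derivative in $\mathbf w$ at fixed $s$. Define

$$\mathbf a=D\mathbf y,\qquad\mathbf b_{\boldsymbol\xi}=\partial_{\boldsymbol\xi}\mathbf y.$$

For small $s>0$, these vectors lie in the complex vector space $T=T_{\mathbf y}\mathcal V$. Let $\ell=df/f$, a complex linear functional on $T$. Its real part is the differential of $\log|f|$. Analyticity and (2.3) give

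$$\mathbf a=O(s),\qquad\ell(\mathbf a)=1+i\alpha,\qquad\alpha=O(s),\tag{2.5}$$

$$\mathbf b_{\boldsymbol\xi}=O(\|\boldsymbol\xi\|),\qquad\ell(\mathbf b_{\boldsymbol\xi})=i\beta_{\boldsymbol\xi},\qquad\beta_{\boldsymbol\xi}=O(\|\boldsymbol\xi\|),\tag{2.6}$$

where $\alpha$ and $\beta_{\boldsymbol\xi}$ are real because $|\theta|=1$.

For $(\mathbf w,s)$ near $(\mathbf w_0,0)$ with $s>0$, the point $\mathbf y$ is interior to $K$. The constraint in (2.2) is regular there, since $\operatorname{Re}\ell(D\mathbf y)=1$. Hence $\mathbf y$ is a critical point on $\mathcal V$ of

$$L(\mathbf z)=\tfrac12\|\mathbf x-\mathbf z\|^2-\lambda\log|f(\mathbf z)|$$

for a real multiplier $\lambda=\lambda(\mathbf w,s)$. Applying $dL=0$ to $D\mathbf y$ yields $\lambda=D\mu$. By (2.4),

$$\gamma:=D\lambda=(\kappa/\nu)^2c_0\,s^\kappa+O(s^{\kappa+1}),\qquad\partial_{\boldsymbol\xi}\lambda=O(s^\kappa\|\boldsymbol\xi\|).\tag{2.7}$$

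*Step* 4: *The Hessian.* Let $Q$ be the Hessian of $L|_{\mathcal V}$ at the critical point $\mathbf y$. It is a symmetric real bilinear form on $T$. Optimality in (2.2) implies

$$Q(\mathbf u,\mathbf u)\ge0\qquad\text{for all }\mathbf u\in T\text{ with }\operatorname{Re}\ell(\mathbf u)=0.\tag{2.8}$$

In a holomorphic chart of $\mathcal V$ at $\mathbf y$, the function $L$ is the sum of $\frac12\|\mathbf z-\mathbf y\|^2$ and the real part of a holomorphic function. The Hessian of the second summand changes sign when both arguments are multiplied by $i$. As in [1], we obtain

$$Q(\mathbf u,\mathbf v)+Q(i\mathbf u,i\mathbf v)=2\langle\mathbf u,\mathbf v\rangle.\tag{2.9}$$

Differentiating the critical point equation in this chart, with respect to $s$ and $\mathbf w$, gives for all $\mathbf v\in T$

$$Q(\mathbf a,\mathbf v)=\gamma\operatorname{Re}\ell(\mathbf v),\tag{2.10}$$

$$Q(\mathbf b_{\boldsymbol\xi},\mathbf v)=\langle\boldsymbol\xi,\mathbf v\rangle+(\partial_{\boldsymbol\xi}\lambda)\operatorname{Re}\ell(\mathbf v).\tag{2.11}$$

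From (2.9) and (2.10),

$$Q(i\mathbf a,\mathbf v)=2\langle i\mathbf a,\mathbf v\rangle+Q(\mathbf a,i\mathbf v)=2\langle i\mathbf a,\mathbf v\rangle-\gamma\operatorname{Im}\ell(\mathbf v).\tag{2.12}$$

Also $Q(\mathbf a,\mathbf b_{\boldsymbol\xi})=0$ by (2.6) and (2.10). Taking $\mathbf v=\mathbf a$ in (2.11) and using the symmetry of $Q$, we find

$$\langle\boldsymbol\xi,\mathbf a\rangle=-\partial_{\boldsymbol\xi}\lambda=O(s^\kappa\|\boldsymbol\xi\|)\qquad\text{for all }\boldsymbol\xi\in T_{\mathbf x}\mathcal M.\tag{2.13}$$

*Step* 5: *A direction of negative curvature.* Write $\mathbf a=\mathbf t+\mathbf n$ with $\mathbf t\in T_{\mathbf x}\mathcal M$ and $\mathbf n\perp T_{\mathbf x}\mathcal M$. Then $\mathbf t=O(s^\kappa)$ by (2.13), and $\mathbf n=O(s)$ by (2.5). Condition (2.1) allows us to choose $\boldsymbol\xi=i\mathbf n$. Set

$$\mathbf u=i\mathbf a-2\mathbf b_{\boldsymbol\xi}+\alpha\,\mathbf a\in T.$$

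By (2.5) and (2.6),

$$\mathbf u=O(s),\qquad\operatorname{Re}\ell(\mathbf u)=0,\qquad\operatorname{Im}\ell(\mathbf u)=1-2\beta_{\boldsymbol\xi}+\alpha^2=1+O(s).$$

Equations (2.10)–(2.12) with $\mathbf v=\mathbf u$ now give

$$\begin{aligned}Q(\mathbf u,\mathbf u)&=2\langle i\mathbf a,\mathbf u\rangle-\gamma\operatorname{Im}\ell(\mathbf u)-2\langle i\mathbf n,\mathbf u\rangle\\&=2\langle i\mathbf t,\mathbf u\rangle-\gamma\operatorname{Im}\ell(\mathbf u)\\&=-(\kappa/\nu)^2c_0\,s^\kappa+O(s^{\kappa+1}).\end{aligned}$$

This is negative for small $s$, contradicting (2.8). ∎

*Proof of Theorem* 2.1. The set $\mathcal S_R(\mathbb C)$ is the image of a complex vector space under a polynomial map. By Chevalley's theorem it is constructible. Hence $\mathcal V_R$ is an irreducible complex variety, and $\mathcal V_R\setminus\mathcal S_R(\mathbb C)$ lies in a proper algebraic subset $\mathcal Z$. Theorem 2.2 with $\mathcal M=\mathbb R^N$ shows that (1.2) is solvable for almost every real array. The exceptional arrays form a semialgebraic set by the Tarski–Seidenberg theorem, and a semialgebraic set of zero volume lies in the zero set of a nonzero polynomial. ∎

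Other choices of $\mathcal M$ give information on complex data. Part (ii) below improves the dimension bound of [13] by one.

COROLLARY 2.4. *For every $R$, the following hold.*

(i) *A best complex rank-$R$ approximation exists for almost every $p\times p\times d$ array with Hermitian slices, and for almost every array whose entries all have modulus one.*

(ii) *The complex arrays without a best rank-$R$ approximation form a set of real dimension at most $2N-2$. This bound is attained for size $2\times2\times2$ and $R=2$.*

*Proof.* The normal space to the arrays with Hermitian slices consists of the arrays with skew-Hermitian slices. The normal space to the torus $|x_1|=\cdots=|x_N|=1$ consists of the vectors $(t_jx_j)_j$ with real $t_j$. In both cases (2.1) holds, which proves (i).

If the semialgebraic set in (ii) had dimension at least $2N-1$, it would contain a data manifold of dimension $2N-1$. Every real hypersurface is coisotropic, because $\langle i\mathbf n,\mathbf n\rangle=0$. This contradicts Theorem 2.2. For size $2\times2\times2$, the set $\mathcal V_2$ is the whole space, and the arrays of complex rank 3 form a dense open part of the hypersurface defined by Cayley's hyperdeterminant. ∎

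The form of the CP model was used only through Chevalley's theorem. We may therefore allow other models, real weights, and missing entries.

COROLLARY 2.5. *Let $\Phi:\mathbb C^P\to\mathbb C^N$ be a polynomial map and let $\mathbf W$ be a real symmetric positive semidefinite matrix. For almost every $\mathbf x\in\mathbb R^N$, the function $(\mathbf x-\Phi(\mathbf z))^*\,\mathbf W\,(\mathbf x-\Phi(\mathbf z))$ attains its infimum over $\mathbb C^P$.*

*Proof.* We may assume $\mathbf W\ne\mathbf O$. Write $\mathbf W=\mathbf G^T\mathbf G$ with $\mathbf G$ real and of full row rank. The proof of Theorem 2.1 applies to the model $\mathbf G\Phi$ and the real data $\mathbf G\mathbf x$. The preimage of a null set under $\mathbf G$ is a null set. ∎

The argument also extends beyond least squares.

THEOREM 2.6. *Let $\sigma>1$ be rational. For $\mathcal M=\mathbb R^N$, Theorem 2.2 remains valid for the norm $(\sum_j|x_j|^\sigma)^{1/\sigma}$. Consequently, so does Theorem 2.1.*

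*Proof.* Use the semialgebraic objective function $\sum_j|y_j-x_j|^\sigma$. Steps 1 and 2 are unchanged. Let $J$ be the set of $j$ for which $e_j=y_j(\mathbf w,s)-x_j(\mathbf w)$ vanishes identically. Choose $\mathbf w_0$ so that, in addition, $e_j(\mathbf w_0,\cdot)\not\equiv0$ for $j\notin J$. These residuals are then nonzero for small $s>0$.

Omit the terms with $j\in J$ from $L$. They have zero gradient at $\mathbf y$, so Step 3 is unchanged. Along a smooth curve through $\mathbf y$ with parameter $\tau$ and velocity $\mathbf u$, where $u_j=0$ for $j\in J$, the omitted terms are $O(|\tau|^{2\sigma})=o(\tau^2)$. Hence (2.8) holds for such $\mathbf u$.

For $j\notin J$, let $H_j$ be the Hessian of $|\cdot|^\sigma$ at $e_j$, viewed as a real linear operator on $\mathbb C$. Its eigenvalues are $\sigma|e_j|^{\sigma-2}$ and $\sigma(\sigma-1)|e_j|^{\sigma-2}$. Put $\rho_j=\operatorname{tr}H_j/\det H_j$, so that $\rho_j$ times the operator norm of $H_j$ depends only on $\sigma$. For $j\in J$, put $H_j=0$ and $\rho_j=0$. Let $H$ and $\rho$ act entrywise.

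The right-hand side of (2.9) becomes $\sum_j(\operatorname{tr}H_j)\langle u_j,v_j\rangle$, and the first term on the right of (2.11) becomes $\langle H\boldsymbol\xi,\mathbf v\rangle$. Since $H_j\,i\,H_j=(\det H_j)\,i$, equation (2.12) becomes

$$Q(i\mathbf a,\mathbf v)=\langle\rho HiH\mathbf a,\mathbf v\rangle-\gamma\operatorname{Im}\ell(\mathbf v).$$

Write $H\mathbf a=\mathbf t+\mathbf n$ with $\mathbf t$ real and $\mathbf n$ purely imaginary. The derivation of (2.13) gives $\mathbf t=O(s^\kappa)$. Take $\boldsymbol\xi=\rho\,i\mathbf n$, which is real and $O(s)$, and set $\mathbf u=i\mathbf a-\mathbf b_{\boldsymbol\xi}+\alpha\mathbf a$. Then $\mathbf u=O(s)$ and $\operatorname{Re}\ell(\mathbf u)=0$. For $j\in J$ we have $a_j=0$ and $(\mathbf b_{\boldsymbol\xi})_j=\xi_j=0$, so $u_j=0$. Finally,

$$Q(\mathbf u,\mathbf u)=\langle\rho Hi\mathbf t,\mathbf u\rangle-\gamma\,(1+O(s))<0$$

for small $s$, which is again a contradiction. ∎

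## 3. Diverging CP components and $p\times q\times2$ arrays.

We return to the Frobenius norm. By Theorem 2.1, a generic real array never forces the complex CP components to diverge. Divergence might still occur along a particular sequence, for instance when the limit has a continuum of decompositions; compare [14, section 1.3]. To exclude this for generic limits, we assume that $\mathcal V_R$ has the dimension given by counting parameters:

$$\dim_{\mathbb C}\mathcal V_R=R\,(d_1+\cdots+d_k-k+1).\tag{3.1}$$

This holds whenever generic component matrices satisfy Kruskal's uniqueness condition [9]. In particular, it holds for $p\times q\times2$ arrays with $2\le R\le\min(p,q)$.

THEOREM 3.1. *Assume* (3.1). *For almost every real $\underline{\mathbf X}$, the following hold for all sequences $\underline{\mathbf Y}^{(n)}$ of complex decompositions* (1.1).

(i) *If $\underline{\mathbf Y}^{(n)}$ converges to a strict local minimizer of* (1.3), *then its weights are bounded.*

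(ii) *If $\underline{\mathbf X}$ has only finitely many best complex rank-$R$ approximations and $\underline{\mathbf Y}^{(n)}$ is a minimizing sequence for* (1.2), *then its weights are bounded.*

*Proof.* The $R$-tuples of arrays of rank at most 1 form an irreducible variety whose dimension is the right-hand side of (3.1). Summation maps it dominantly to $\mathcal V_R$. By (3.1), each entry of each summand is therefore algebraic over the function field of $\mathcal V_R$. It satisfies a monic equation whose coefficients are rational functions of the sum.

Choose a proper algebraic subset $\mathcal Z\subset\mathcal V_R$ that contains $\mathcal V_R\setminus\mathcal S_R(\mathbb C)$ and outside which all these coefficients are regular. The weights are then bounded along every sequence converging to a point outside $\mathcal Z$. Part (i) follows from Theorem 2.2.

For (ii), let $\Gamma$ be a connected component of the solution set of (1.3). By Theorem 2.2, the set $\Gamma\setminus\mathcal Z$ is nonempty. It is open in $\Gamma$ and consists of best rank-$R$ approximations, so it is finite. Since $\Gamma$ is connected, it is a single point outside $\mathcal Z$. Thus all accumulation points of the bounded sequence $\underline{\mathbf Y}^{(n)}$ lie outside $\mathcal Z$, and no subsequence has weights tending to infinity. ∎

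Table 3.1 compares the two fields in the nine cases of [14]. Its fourth column is Theorem 2.1. We justify the last column below.

TABLE 3.1

*Best rank-$R$ approximations of real $p\times q\times2$ arrays, with $p\ge q\ge2$ and $R\ge2$. The case numbers and the third column (results and conjectures) are from* [14].

| Cases | Description | Real one exists? | Complex one exists? | Complex one is a real array? |
|---|---|---|---|---|
| 1, 4, 6 | $R\ge$ real rank | almost everywhere | almost everywhere | almost everywhere |
| 2 | $p=q=R$, real rank $p+1$ | zero volume | almost everywhere | almost everywhere |
| 7 | $q<R<\min(p,2q)$ | almost everywhere | almost everywhere | almost everywhere |
| 8 | $R=q<p$ | positive volume | almost everywhere | almost everywhere |
| 3, 5, 9 combined | $R<q$ | positive volume | almost everywhere | fails on positive volume |

**Cases 1, 2, 4, 6, 7, and 8.** Here $R\ge q$. A generic $R\times R\times2$ array has complex rank $R$, as is seen by diagonalizing $\mathbf Y_2\mathbf Y_1^{-1}$. Deleting columns shows that a generic $R\times q\times2$ array has complex rank at most $R$. Hence

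$$\mathcal V_R=\{\underline{\mathbf Y}:\operatorname{rank}[\mathbf Y_1|\mathbf Y_2]\le R\}.$$

Problem (1.3) is solved by a truncated singular value decomposition, and for generic real data its solution is unique and real. In cases 2 and 8, Theorem 3.1(ii) shows that, almost everywhere, no minimizing sequence has diverging components.

**Cases 3, 5, and 9.** Here $R<q$, and the problem cannot be reduced to one about real arrays, not even by allowing conjugate pairs of components.

PROPOSITION 3.2. *For all $p\ge q>R\ge1$, there is a nonempty open set of real $p\times q\times2$ arrays for which no optimal solution of* (1.3) *is real.*

*Proof.* First let $p=q=R+1$, and take the slices

$$\mathbf X_1=\operatorname{diag}(2\mathbf I_{R-1},\mathbf I_2),\qquad\mathbf X_2=\operatorname{diag}(\mathbf O,\mathbf J),\qquad\mathbf J=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.$$

The block with slices $\mathbf I_2$ and $\mathbf J$ is a standard example of dependence on the field; compare [5, 17]. It equals $\underline{\mathbf T}$ plus its complex conjugate, where $\underline{\mathbf T}=\mathbf z\circ\bar{\mathbf z}\circ(1,i)^T$ and $\mathbf z=(1,i)^T/\sqrt2$. Omitting the conjugate term from $\underline{\mathbf X}$ leaves an array in $\mathcal S_R(\mathbb C)$ at squared distance 2.

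Now let $\underline{\mathbf Y}\in\mathcal V_R$ be real. Its mode 1 and mode 2 ranks are at most $R$. Hence there are real unit vectors $\mathbf u,\mathbf v$ with $\mathbf u^T\mathbf Y_j=\mathbf 0^T$ and $\mathbf Y_j\mathbf v=\mathbf 0$ for $j=1,2$. It follows that

$$\|\underline{\mathbf X}-\underline{\mathbf Y}\|^2\ge\sum_{j=1}^2\left(\|\mathbf X_j^T\mathbf u\|^2+\|\mathbf X_j\mathbf v\|^2-(\mathbf u^T\mathbf X_j\mathbf v)^2\right).\tag{3.2}$$

Let $a,b\in[0,1]$ be the sums of squares of the first $R-1$ entries of $\mathbf u$ and $\mathbf v$. The first two terms in (3.2) sum over $j$ to $2+2a$ and $2+2b$. By the triangle and Cauchy–Schwarz inequalities,

$$\sum_{j=1}^2(\mathbf u^T\mathbf X_j\mathbf v)^2\le\left(2\sqrt{ab}+\sqrt{(1-a)(1-b)}\right)^2\le(1+a)(1+b).$$

The right-hand side of (3.2) is therefore at least $3+a+b-ab\ge3$.

For larger $p$ and $q$, pad $\underline{\mathbf X}$ with zeros and apply (3.2) to the leading $(R+1)\times(R+1)\times2$ subarrays. Distance functions are 1-Lipschitz, so the conclusion holds on the open ball of radius $(\sqrt3-\sqrt2)/2$ around $\underline{\mathbf X}$. ∎

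## 4. Two examples.

The first example shows that coisotropy cannot be replaced by Zariski density.

*Example* 4.1. Let $\mathcal V$ consist of the complex $2\times2$ matrices of rank at most 1, and let $\mathcal Z$ consist of those with zero second column. Consider

$$\mathcal M=\left\{\begin{bmatrix}z_1&-\bar z_2/2\\z_2&\bar z_1/2\end{bmatrix}:z_1,z_2\in\mathbb C\right\}.$$

This is a real subspace of dimension 4 with $\mathcal M\cap i\mathcal M=\{\mathbf O\}$. It is thus the image of $\mathbb R^4$ under an invertible complex linear map, and it is Zariski dense.

Every nonzero matrix in $\mathcal M$ has orthogonal columns, the first twice as long as the second. Its unique nearest point in $\mathcal V$ is obtained by setting the second column to zero, and so lies in $\mathcal Z$. The polynomial model $\Phi(t,\mathbf v)=[\,t\mathbf v\,|\,\mathbf v\,]$ has dense image in $\mathcal V$ but misses $\mathcal Z\setminus\{\mathbf O\}$. Hence it has no best fit to any nonzero element of $\mathcal M$. In coordinates in which $\mathcal M=\mathbb R^4$, this shows that Corollary 2.5 fails for complex Hermitian positive definite $\mathbf W$.

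For generic complex data, the nearest point is unique and lies outside $\mathcal Z$ [13]. For real data, one cannot replace "some nearest point" by "every nearest point" in Theorem 2.2.

*Example* 4.2. Let $\mathcal V=\{\mathbf y\in\mathbb C^4:\mathbf y^T\mathbf y=-1\}$ and $\mathcal Z=\{\mathbf y\in\mathcal V:y_1+iy_2=0\}$. For real $\mathbf u,\mathbf v$, the point $\mathbf u+i\mathbf v$ lies in $\mathcal V$ exactly when $\mathbf u^T\mathbf v=0$ and $\|\mathbf v\|^2=1+\|\mathbf u\|^2$. Its squared distance to $\mathbf x\in\mathbb R^4$ is then $\|\mathbf x-\mathbf u\|^2+\|\mathbf u\|^2+1$. The nearest points are therefore all points of $\mathcal V$ with $\mathbf u=\mathbf x/2$.

Choose $(v_1,v_2)=(-x_2,x_1)/2$, and choose $(v_3,v_4)$ orthogonal to $(x_3,x_4)$ with squared length $1+(x_3^2+x_4^2)/4$. This gives a nearest point in $\mathcal Z$ for every real $\mathbf x$.

## 5. Discussion.

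Allowing complex components restores the existence of a best rank-$R$ approximation for almost all real arrays. For $p\times q\times2$ arrays, this supplies the step needed for the remark in [14] on the complex CP model: the nonexistence that forces real components to diverge is absent almost everywhere. The proof needs no description of the boundary arrays, which is why it applies to every size and order.

The optimal fitted array may be nonreal, by Proposition 3.2, and then its conjugate is optimal too. Its real part is nevertheless unique almost everywhere. Indeed, the squared distance to $\mathcal V_R$, restricted to real arrays, is locally Lipschitz and hence differentiable almost everywhere. At a point of differentiability, its gradient equals $2(\underline{\mathbf X}-\operatorname{Re}\underline{\mathbf Y})$ for every optimal $\underline{\mathbf Y}$.

We have not proved that a generic real array has only finitely many best complex approximations. Example 4.2 shows that such a proof must use specific properties of $\mathcal V_R$. For $p\times q\times2$ arrays with $2\le R<q$, finiteness would imply, by Theorem 3.1(ii), that every minimizing sequence has bounded weights. Whether the approximation is even unique up to conjugation in these cases remains open.
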